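# How often must each constraint be evaluated? The effect of the norm on the complexity of finding scaled critical points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint (Math. Prog. A 161, 611–626, 2017) showed that $O(\epsilon^{-2})$ evaluations of the objective and of all constraints suffice for a scaled first-order criticality test, in a norm chosen by the user. We show that, when constraints are counted individually, the optimal exponent depends discontinuously on that norm. We consider $m$ inequality constraints, a feasible starting point, a bounded objective and bounded, Lipschitz continuous derivatives. The variables are Euclidean and of unrestricted dimension, and the constraints are measured in $\ell_q$, $1\le q<\infty$. Once $m$ exceeds a $q$-dependent power of $1/\epsilon$, the worst-case number of evaluations is of order $m\epsilon^{-\alpha}$, where $\alpha=3/2$ if $q<2$, $\alpha=2$ if $q=2$, and $\alpha=3/2+1/(4q-2)$ if $q>2$. The upper bounds are deterministic and the lower bounds hold for randomized methods. They agree up to constants for $q\le2$, and up to a power of $|\log\epsilon|$ for $q>2$.

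**Keywords:** evaluation complexity, lower bounds, constrained nonlinear optimization, depth-robust graphs.

## 1 Introduction

In their corrigendum [7] to [6], Cartis, Gould and Toint divide the Karush–Kuhn–Tucker (KKT) residuals by the dual norm of the multipliers. They then prove that a short-step method meets the resulting test in $O(\epsilon^{-2})$ iterations. The norm is left unspecified and plays no visible part in the bound. Each iteration evaluates every constraint, so a problem with $m$ constraints costs $O(m\epsilon^{-2})$ scalar evaluations.

The number of iterations cannot be reduced, because $\Omega(\epsilon^{-2})$ evaluations are needed even without constraints [3]. This leaves open how often *each constraint* must be examined. Other analyses of nonconvex constrained problems, such as [2, 10, 11], also work with the complete constraint vector. Individual evaluations have been counted for nonconvex finite sums [9, 13]. The closest work is that of Carmon, Jambulapati, Jin and Sidford [4, 5] on minimizing the maximum of many convex functions. They show that about $\epsilon^{-1/3}$ passes through the functions are necessary and sufficient in the smooth case.

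Our purpose is to answer the question for the test of [7], from a feasible starting point and with a bounded Jacobian. For the $\ell_q$ norm and sufficiently large $m$, the optimal number of evaluations per constraint has exponent

$$
\alpha(q):=\begin{cases}3/2 & \text{if } 1\le q<2,\\ 2&\text{if } q=2,\\ 3/2+1/(4q-2)&\text{if } 2<q<\infty.\end{cases}\tag{1.1}
$$

Thus the bound of [7] is optimal in the Euclidean norm, while every other finite $q$ has exponent below $5/3$.

The last line of (1.1) has a simple origin. Over a distance $\rho$, an unobserved constraint may become violated by $\rho^2$. This raises an $\ell_q$ violation of size $\epsilon$ by about $\rho^{2q}/\epsilon^{q-1}$, which balances the gain $\epsilon\rho$ when $\rho=\epsilon^{q/(2q-1)}$. The main difficulty is to show that no method can do better, since the test forgives many violations of this size. We do so by building a smooth problem around a computation that remains sequential even when a fixed fraction of its steps is skipped.

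## 2 Upper and lower bounds

### 2.1 Stopping criteria and evaluation counts

We consider the problem

$$
\text{minimize } f(x)\ \text{ such that }\ c(x)\le0,\tag{2.1}
$$

where $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. Fix $q\in[1,\infty)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|_q$, and $v_+$ for the positive part of $v$. Jacobians carry the operator norm from $\ell_2$ to $\ell_q$. Unspecified constants depend only on $q$. We assume the following.

**A1.** $f$ and $c$ are continuously differentiable, $|f|\le1$ on $\mathbb R^n$, and $c(x_0)\le0$.

**A2.** $\nabla f$ and $J$ are Lipschitz continuous on $\mathbb R^n$ with constant one.

**A3.** $\nabla f$ and $J$ have norm at most one on $\mathbb R^n$.

Assumption **A3** is not made in [7]. The conditions on $J$ say that $\langle z,c\rangle$ has a 1-Lipschitz gradient of norm at most one whenever $\|z\|_*\le1$. Other constants are accommodated by dividing $f$, $c$ and $\epsilon$ by a common factor.

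We call $x$ *$\epsilon$-critical* if there is $(\nu,z)\ge0$ with $\|(\nu,z)\|_*=1$ such that

$$
\|c(x)_+\|_q\le\epsilon,\qquad \|\nu\nabla f(x)+J^T(x)z\|\le\epsilon,\qquad |\langle z,c(x)\rangle|\le\epsilon.\tag{2.2}
$$

For $\nu>0$, this is the test [7, (2.5)] with multipliers $z/\nu$ (up to sign) and with complementarity in the two-sided form [7, (2.50)]. The case $\nu=0$ is the other outcome of Phase 2 in [7, Lem. 2.8]. Since $x_0$ is feasible, we do not accept a verdict of local infeasibility. Unequal tolerances of the same order only change constants.

An *evaluation*, or *query*, returns the value and gradient of one of $f,c_1,\dots,c_m$ at one point. Other computation is free. Let $N_q(m,\epsilon)$ be the least $N$ for which some randomized method, using at most $N$ evaluations, returns an $\epsilon$-critical point with probability at least $1/2$ on every problem satisfying **A1**–**A3**, in every dimension.

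### 2.2 A short-step algorithm with working sets

When $q\ne2$, the scaled test is passed as soon as too many constraints are nearly active. This is a consequence of the next lemma, whose second case uses Maurey's sampling argument [14].

**Lemma 2.1.** Suppose that $q\neq2$, $\|J\|\le1$ and $\epsilon\in(0,1]$. There is an integer $K=O(\epsilon^{-q\max(q,2)/|q-2|})$, depending only on $q$ and $\epsilon$, such that every set of $K$ indices supports a vector $z\ge0$ with $\|z\|_*=1$ and $\|J^Tz\|\le\epsilon$. If $q<2$, then $z$ may be taken to be a coordinate vector.

**Proof.** Let $a_1,\dots,a_K$ be the corresponding rows of $J$. If $q<2$, averaging $\|\sum_i\pm a_i\|^2\le K^{2-2/q}$ over all signs gives $\min_i\|a_i\|\le K^{1/2-1/q}$, which suffices.

If $q>2$, the mean of the rows has norm at most $K^{-1/q}$, and each row has norm at most one. Draw $k$ of the indices independently and uniformly, and let $w$ record their multiplicities. Then $\|w\|_*\ge k^{1-1/q}$ and $\mathbb E\|J^Tw\|\le kK^{-1/q}+\sqrt k$. For some outcome, $z=w/\|w\|_*$ therefore satisfies
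$$\|J^Tz\|\le(k/K)^{1/q}+k^{1/q-1/2}.$$
Take $k=\lceil(2/\epsilon)^{2q/(q-2)}\rceil$ and $K=\lceil k(2/\epsilon)^q\rceil$. □

Our algorithm combines the targets of [6, 7] with the classical device of a working set [15]. As in [5], it uses one linearization of all the constraints throughout a ball. For an index set $\mathcal S$, define
$$\phi_{\mathcal S}(x,t):=\|(f(x)-t,\,c_{\mathcal S}(x))_+\|_q,$$
and omit the subscript when $\mathcal S=\{1,\dots,m\}$.

> **Algorithm 2.1: The working-set short-step algorithm.**
>
> Set $\kappa=8^{-q-1}$ and $\rho=\kappa\epsilon^{\alpha(q)-1}$. If $q\neq2$, take $K$ from Lemma 2.1 and $\bar k=\lceil\rho/(\kappa\epsilon^2)\rceil$, with $\omega=\epsilon/2$ for $q<2$ and $\omega=0$ for $q>2$. If $q=2$, set $K=\omega=\infty$ and $\bar k=1$. Set $\sigma=\rho/\bar k$ and $x=x_0$.
>
> 1. Set $\bar x=x$ and $\mathcal S=\emptyset$. Evaluate all functions at $\bar x$, and let $l(\cdot)=c(\bar x)+J(\bar x)(\cdot-\bar x)$. Choose $t\le f(\bar x)$ so that $\phi(\bar x,t)=\epsilon/2$.
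> 2. Let $\mathcal A=\{i:l_i(x)>-\omega\}$. If $|\mathcal A|\ge K$, return $x$. Otherwise add $\mathcal A$ to $\mathcal S$, and evaluate $f$ and $c_{\mathcal S}$ at $x$.
> 3. If $\phi_{\mathcal S}(x,t)\le\epsilon/2-\epsilon\rho/4$, go to Step 1.
> 4. Let $s$ minimize $\|(f(x)-t+\langle\nabla f(x),s\rangle,\ c_{\mathcal S}(x)+J_{\mathcal S}(x)s)_+\|_q$ over $\|s\|\le\sigma$. If the minimum exceeds $\phi_{\mathcal S}(x,t)-\sigma\epsilon$, return $x$. Otherwise replace $x$ by $x+s$ and go to Step 2.

Each visit to Step 1 begins a *cycle*. We first bound the effect of the constraints that a cycle overlooks.

**Lemma 2.2.** Suppose that **A1**–**A3** hold, that $\epsilon\le1$, and that a cycle starts with $\|c(\bar x)_+\|_q\le\epsilon/2$. Let $x^0=\bar x,x^1,\dots$ be its iterates, and let $\mathcal S_k$ be the union of the sets $\mathcal A$ at $x^0,\dots,x^k$. For each iterate with $k\le\bar k$,

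$$
\phi(x^k,t)\le\min\{\epsilon/2-k\sigma\epsilon/2,\ \phi_{\mathcal S_k}(x^k,t)\}+\epsilon\rho/8.\tag{2.3}
$$

**Proof.** Since $\mathcal S_0$ contains every constraint violated at $\bar x$, we have $\phi_{\mathcal S_0}(x^0,t)=\epsilon/2$. This settles $k=0$, so fix $k\ge1$. The linearization error in Step 4 is at most $\sigma^2\le\sigma\epsilon/2$. Each step thus reduces $\phi_{\mathcal S}$ by at least $\sigma\epsilon/2$ before $\mathcal S$ is enlarged. It suffices to show that all enlargements together add at most $\epsilon\rho/8$, including a final one to $\{1,\dots,m\}$ at $x^k$. For $q=2$ there are none.

Suppose that $i\notin\mathcal S_0$ is added at $x^j$, and let $\gamma_i=c_i(x^j)_+$. As $l_i(x^{j-1})\le-\omega$,
$$\gamma_i\le\big(-\omega+|[J(\bar x)(x^j-x^{j-1})]_i|+E_i\big)_+,\qquad E_i:=\max_{p\le k}|(c-l)_i(x^p)|.$$
By **A2**,
$$\|E\|_q\le\sum_{p=1}^k\|(c-l)(x^p)-(c-l)(x^{p-1})\|_q\le\bar k\sigma\rho=\rho^2.$$
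If $q<2$, then $\sigma+\rho^2\le\omega$, and so $\gamma=0$. If $q>2$, then
$$\|\gamma\|_q^q\le2^q(\bar k\sigma^q+\rho^{2q})\le2^{q+1}\kappa\epsilon^q\rho.$$
Before every enlargement, Step 3 and **A3** give $\phi_{\mathcal S}\ge\epsilon/2-\epsilon\rho/4-2\sigma\ge\epsilon/4$. By concavity of the $q$th root, the total increase is at most $(4/\epsilon)^{q-1}\|\gamma\|_q^q\le\epsilon\rho/8$. □

**Lemma 2.3.** Suppose that **A1**–**A3** hold and $\epsilon\le1$. Algorithm 2.1 returns an $\epsilon$-critical point after $O(m\epsilon^{-\alpha(q)}+K\epsilon^{-5})$ evaluations if $q\ne2$, and after $O(m\epsilon^{-2})$ evaluations if $q=2$.

**Proof.** By (2.3), a cycle takes at most $\bar k$ steps and $\phi\le\epsilon$ throughout. If it ends in Step 3, then $\phi(x,t)\le\epsilon/2-\epsilon\rho/8$. The next cycle is therefore well defined. Since $\phi$ is nonincreasing and 1-Lipschitz in $t$, the next target is smaller by at least $\epsilon\rho/8$. All targets lie in $[-2,1]$, so there are $O(\epsilon^{-\alpha(q)})$ cycles. Each costs $O(m+\bar k^2K)$ evaluations, where $\bar k=O(\epsilon^{-3/2})$, or $O(m)$ evaluations if $q=2$.

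At the returned point $\|c_+\|_q\le\epsilon$, and hence $\langle z,c\rangle\le\epsilon$ for all $z\ge0$ with $\|z\|_*\le1$. On return from Step 2, take $\nu=0$ and obtain $z$, supported on $\mathcal A$, from Lemma 2.1. Then $\langle z,c\rangle\ge-\omega-\rho^2\ge-\epsilon$.

On return from Step 4, the minimax theorem expresses the minimum as
$$\max\big\{\nu(f-t)+\langle z,c\rangle-\sigma\|\nu\nabla f+J^Tz\|\big\},$$
taken over $(\nu,z)\ge0$ with $\|(\nu,z)\|_*\le1$ and $z$ supported on $\mathcal S$. This value exceeds $\phi_{\mathcal S}-\sigma\epsilon>0$, so a maximizer has norm one. It also satisfies $0<\nu(f-t)+\langle z,c\rangle\le\phi_{\mathcal S}$. Hence $\|\nu\nabla f+J^Tz\|<\epsilon$ and $\langle z,c\rangle\ge-\epsilon$. □

### 2.3 A lower bound for the Euclidean norm

Each of our examples is drawn at random from a finite family and starts at the origin. By averaging, it suffices to show that every deterministic method succeeds with probability less than $1/2$. We treat the returned point as one further query, and assume that $\epsilon$ is sufficiently small.

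We use two scalar functions. The first, $\chi$, is odd and has $\chi'(t)=\min\{1,(2-|t|)_+\}$. The second is the smooth step $P$, which equals $0$, $2t^2$, $1-2(1-t)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively. Note that $0\le P'\le\min(2,\sqrt{8P})$. We also recall that

$$
\|\nabla U\|^2\le2MU\quad\text{if } U\ge0 \text{ has an } M\text{-Lipschitz gradient.}\tag{2.4}
$$

The first example uses a chain and a soft projection in the manner of [3]. As in finite-sum lower bounds such as [13], the information needed for each link is spread over many functions.

**Lemma 2.4.** If $m$ exceeds a sufficiently large multiple of $|\log\epsilon|$, then $N_2(m,\epsilon)=\Omega(m\epsilon^{-2})$.

**Proof.** Let $m'=m-1$, $e=(1,\dots,1)/\sqrt{m'}\in\mathbb R^{m'}$, $\sigma=12\epsilon$ and $T=\lfloor1/(28\sigma^2)\rfloor$. The variables are $u\in\mathbb R^{m'}$ and $x=\sigma(\xi_1,\dots,\xi_T)$, with $\xi_j\in\mathbb R^{m'}$. Put $\varrho(t)=2\chi(t/2)$ and $\psi(\xi)=\varrho(\|\xi\|)\xi/\|\xi\|$. Thus $\|\psi\|\le3$, and $\psi(\xi)=\xi$ for $\|\xi\|\le2$.

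Let $\Theta_1,\dots,\Theta_T$ be diagonal matrices of independent random signs. Define
$$p_j=\Theta_j\psi(\xi_j),\quad y_j=\langle e,p_j\rangle,\quad y_0=1,\quad G=\sum_{j=1}^TP(4y_{j-1}-1)(4e+p_j).$$
With $\Phi=\langle e,u\rangle+\int_0^{\|x\|}\chi$, the problem functions are
$$f=\chi(\Phi),\qquad (c_1,\dots,c_{m'})=-\sigma^2G-u,\qquad c_m=\Phi.$$
Each term of $G$ involves two consecutive blocks and has bounded first and second derivatives. For a unit vector $z$, the function $\langle z,G\rangle$ of $\xi$ therefore has an $O(1)$-Lipschitz gradient of norm $O(\sqrt T)$. Hence **A1**–**A3** hold after division by an absolute constant, which does not affect the order of the bound.

We claim that $y_T\ge1/2$ at every $\epsilon$-critical point. As $\sigma^2\|G\|\le1/4$, near-feasibility gives $\langle e,u\rangle\ge-1/4-\epsilon$ and $\Phi\le\epsilon$. Thus $\|x\|<1$ and $|\Phi|<1$, so that locally $f=\Phi=\langle e,u\rangle+\|x\|^2/2$. Let $\lambda=\nu+z_m$ and $z'=(z_1,\dots,z_{m'})$. Stationarity in $u$ gives $\|\lambda e-z'\|\le\epsilon$. The normalization then implies $\lambda\ge1/3$ and $\|z'/\lambda-e\|\le3\epsilon$.

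Suppose that $j$ is the first index with $y_j<1/2$, and put $w=\Theta_j\xi_j$. Stationarity in block $j$ gives

$$
\|w-(1+\mu)\psi'(w)e\|\le3\epsilon/\sigma+3\epsilon<1/2.\tag{2.5}
$$

Here $\mu=4P'(4y_j-1)\langle z'/\lambda,4e+p_{j+1}\rangle\ge0$, or $\mu=0$ if $j=T$.

If $\|w\|\le2$, the vector in (2.5) has inner product $y_j-1-\mu<-1/2$ with $e$, which is impossible. Otherwise let $t=\|w\|$, $\zeta=\langle e,w\rangle/t<1/4$ and $d=e-w/t$. Then $\|d\|\le2$ and $\langle d,w\rangle<-3/2$. Since $0\le\varrho'(t)\le\varrho(t)/t$,
$$\langle d,\psi'(w)e\rangle=(1-\zeta)\big[(1+\zeta)\varrho(t)/t-\zeta\varrho'(t)\big]\ge0.$$
This also contradicts (2.5), and proves the claim.

Now divide the queries into $T$ rounds of $k=\lfloor m'/576\rfloor$. Consider a modified run in which round $j$ is answered using only the first $j$ terms of $G$. These answers are correct whenever $y_l\le1/4$ for all $l\ge j$.

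In the modified run, a query in round $j$ is determined by $\Theta_1,\dots,\Theta_{j-1}$ and at most $k$ revealed signs of $\Theta_j$. For $l\ge j$, revealed signs contribute at most $3\sqrt{k/m'}\le1/8$ to $y_l$. By Hoeffding's inequality, the others contribute more than $1/8$ with probability at most $\exp(-m'/1152)$. Except with probability $kT^2\exp(-m'/1152)<1/2$, the two runs thus agree and all $kT$ queries have $y_T\le1/4$. □

### 2.4 A lower bound for $q<2$

The remaining examples are simpler in rescaled form. Suppose that $C(0)\le0$ and $|F|\le M\delta^{-2}$. Suppose also that $F$, and every $\langle z,C\rangle$ with $\|z\|_*\le1$, has an $M$-Lipschitz gradient of norm at most $M/\delta$. Then $(f,c)=(\delta^2/M)(F,C)(\cdot/\delta)$ satisfies **A1**–**A3**. For $\epsilon=\delta^2/M$, the test (2.2) becomes

$$
\|C_+\|_q\le1,\qquad\|\nabla(\nu F+\langle z,C\rangle)\|\le\delta,\qquad|\langle z,C\rangle|\le1.\tag{2.6}
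$$

A *secret* is a vector $v$ drawn uniformly from $\{\pm d^{-1/2}\}^d$, independently of all other random data, and attached to a block $\xi\in\mathbb R^d$ of the variables. A query *recognizes* $v$ if $\|\xi\|<6$ and $\langle v,\xi\rangle>1$. We need a standard observation (cf. [3]).

**Lemma 2.5.** Designate certain queries as *exposing* $v$. Suppose that some oracle independent of $v$ correctly answers every query that neither recognizes nor exposes $v$. Then the probability that one of $N$ queries recognizes $v$, with no earlier query exposing it, is at most $N\exp(-d/72)$.

**Proof.** The first such query also occurs in the run with the substitute oracle. That run is independent of $v$, so Hoeffding's inequality applies to each of its queries. □

None of our constants depends on $d$. We choose $d$ so large that these exceptional events, over all secrets, have total probability less than $1/8$.

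Both examples confine the feasible set to a tube around a hidden path; hidden paths are also the basis of [16]. The variables include a clock $t\in\mathbb R$ and blocks $y=(y_1,\dots,y_R)$ with secrets $v_1,\dots,v_R$. Given $\mu$ and $S$ with $\mu S>1$, set
$$F=C_1=-\mu S\chi(t/S).$$
If $C_1\le1$ and $t\le S$, then $F'=-\mu$. For times $0<t_1<\dots<t_R\le S-1$ at least one apart, define
$$\gamma(t)=\big(3P(t-t_p)v_p\big)_{p=1}^R,\qquad V=P(\|y-\gamma(t)\|).$$
The gradient of $V$ is bounded and Lipschitz continuous, with absolute constants. Let $X$ denote differentiation along $(1,\gamma'(t))$, a vector of norm at most $7$. Then $XV=0$, and

$$
\|\nabla_yV\|=\sqrt{8V}\ge V\quad\text{whenever } V\le1/2.\tag{2.7}
$$

If $t\le t_p$, then $V$ and $\nabla V$ do not depend on $v_p$. If $t\ge t_p+1$ and $v_p$ is not recognized, then $V=1$ and $\nabla V=0$. Lemma 2.5 therefore applies to $v_p$, provided the exposing queries include all those with $t_p<t<t_p+1$ whose answer depends on $V$.

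The next example hides which constraint is responsible for each stretch of the tube. This follows the random ordering of functions in [4].

**Lemma 2.6.** For every $q$ and every $m\ge2$, we have $N_q(m,\epsilon)=\Omega(m\epsilon^{-3/2})$.

**Proof.** Take $R=\lceil\delta^{-3}\rceil$, $t_p=4p$, $S=4R+1$ and $\mu=80\delta$. Let $I_p=[4p-2,4p+2]$, with $I_1$ extended to $-\infty$ and $I_R$ to $+\infty$, and put $a_p(t)=P(\operatorname{dist}(t,I_p))$. Choose $\pi(1),\dots,\pi(R)$ independently and uniformly from $\{2,\dots,m\}$, and set
$$C_i=-2+100\sum_{p:\,\pi(p)=i}P(V-a_p),\qquad i\ge2.$$
Term $p$ vanishes unless $\operatorname{dist}(t,I_p)<1$, which holds for at most two values of $p$. We may thus take $M$ to be an absolute constant.

Suppose that (2.6) holds. Some $a_p$ is zero, so $P(V)\le0.03$ and $V<1/8$. Define
$$\Lambda=100\sum_pz_{\pi(p)}P(V-a_p),\qquad b=100\sum_pz_{\pi(p)}P'(V-a_p).$$
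Stationarity in $y$ and (2.7) give $b\sqrt{8V}\le\delta$, whence $\Lambda\le bV\le\delta$. In every nonzero term $|a_p'|\le\sqrt{8a_p}\le\sqrt{8V}$, and so $|X\Lambda|\le\delta$.

If $t\le S$, stationarity along $X$ now gives $\mu(\nu+z_1)\le8\delta$, that is, $\nu+z_1\le0.1$. Complementarity gives $2\sum_{i\ge2}z_i\le1.1+\delta$. These contradict $\|(\nu,z)\|_*=1$. Hence $t>S$, and the point recognizes every $v_p$.

Say that a query *hits* $p$ if it evaluates $C_{\pi(p)}$ with $\operatorname{dist}(t,I_p)<1$. For $t_p<t<t_p+1$, only $C_{\pi(p)}$ depends on $V$. Outside the exceptional events, success therefore requires a hit on every $p$.

Fix the secrets, and suppose that this happens within $N$ queries. For each first hit, record its position in the run and which of the at most two candidate values of $p$ it concerns. From this record one can reconstruct the answers in order, and hence all of $\pi$. There are at most $\binom{2N}{R}$ records, so the probability is at most $\binom{2N}{R}(m-1)^{-R}$. This is at most $1/4$ when $N\le R(m-1)/22$. □

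### 2.5 A lower bound for $q>2$

We now guard each secret of the tube by a task that needs many successive passes through the constraints. Because (2.6) tolerates numerous small violations, the task must remain sequential when part of it is ignored. Proofs of sequential work [12] meet the same requirement by using the following graphs.

**Theorem 2.7** (Erdős, Graham and Szemerédi [8]; see also [1]). There is an $\eta\in(0,1)$ with the following property. For every sufficiently large $H$ and $D=2^H$, there is a directed graph on $\{1,\dots,D\}$ with $O(DH)$ edges $i\to j$, all with $i<j$, in which deleting any set of at most $2\eta D$ vertices leaves a path with at least $\eta D$ vertices.

At most $\eta D$ vertices have degree above a suitable multiple of $H$, and we erase their edges. All degrees are then $O(H)$, and deleting any $\eta D$ vertices still leaves a path with $L=\lceil\eta D\rceil$ vertices. Set

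$$
\begin{gathered}
k=\eta D/5,\qquad r=k^{-1/(2q)},\qquad h=200r^2,\qquad T=8Dr,\\
M=\kappa_MH^2,\qquad\delta=\frac1{30000(H+1)TM},\qquad R=\lceil\delta^{-2}\rceil,
\end{gathered}\tag{2.8}
$$

where $\kappa_M$ is a sufficiently large constant. For the clock and tube, take $\mu=1/T$, $S=RT$ and $t_p=(p-\frac12)T$. We call $((p-1)T,pT)$ *window* $p$.

The further variables are $u=(u_4,\dots,u_m)$ and blocks $x_{j,a}=r\xi_{j,a}\in\mathbb R^d$, for $1\le j\le D$ and $0\le a<D$. A *label* is a triple $\ell=(p,j,a)$ of window, vertex and *height*. It has a secret $\theta_\ell$ attached to $\xi_{j,a}$, and an independent uniform index $\pi(\ell)\in\{4,\dots,m\}$. The function
$$\varphi_\ell=P(\langle\theta_\ell,\xi_{j,a}\rangle-1)\,P(6-\|\xi_{j,a}\|)$$
is positive exactly when $\theta_\ell$ is recognized. We then also say that $\ell$ is recognized.

Each vertex will be asked for a label higher than those recognized at its predecessors. Only a few labels may be requested at once, and we select them by a smooth binary search. For fixed $p$ and $j$, put $G_0=1$, $G_D=0$ and
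$$G_a=\sum_{i\to j}\ \sum_{b\ge a-1}\varphi_{p,i,b},\qquad0<a<D.$$
For $0<a<D$, let $a^\pm=a\pm2^s$, where $2^s$ is the largest power of two dividing $a$. Define $w_{p,j,0}=1$ and
$$w_{p,j,a}=P(10G_{a^-}-5)\,P(5-10G_{a^+})\,P(10G_a-3).$$
The unanswered requests are counted by
$$E_p=\sum_{j,a}P(2w_{p,j,a}-1)(1-\varphi_{p,j,a}).$$

**Lemma 2.8.** At every point and for every $p$, the following hold.

(i) For each $j$, at most $H+1$ of the $w_{p,j,a}$ are positive.

(ii) If $w_{p,j,a}>0$ and $a>0$, then some label $(p,i,b)$ with $i\to j$ and $b\ge a-1$ is recognized.

(iii) If $E_p<2k$, then some label of window $p$ with height at least $L-1$ is recognized.

**Proof.** The set $\{a:G_a>1/2\}$ is an initial segment. For each $s$, at most one interval $[a^-,a^+]$ thus has $G_{a^-}>1/2>G_{a^+}$, which proves (i). Part (ii) holds because $w_{p,j,a}>0$ implies $G_a>0$.

For (iii), we first find for each $j$ a height $a(j)$ with

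$$
w_{p,j,a(j)}=1\quad\text{and}\quad G_{a(j)+1}<0.6.\tag{2.9}
$$

Bisect $[0,D]$, maintaining $G\ge0.6$ and $w=1$ at the left end, and $G\le0.4$ at the right end. If the midpoint $a$ has $G_a\le0.4$, keep the left half. Otherwise $w_{p,j,a}=1$. In that case, keep the right half if $G_a\ge0.6$, and stop with $a(j)=a$ if not. If an interval of length one is reached, take its left end. This establishes (2.9).

Fewer than $5k=\eta D$ vertices contribute more than $0.4$ to $E_p$, so some path with $L$ vertices avoids them. Each vertex $j$ on this path has $\varphi_{p,j,a(j)}\ge0.6$. For consecutive vertices $i\to j$, (2.9) then forces $a(j)\ge\min(a(i)+1,D-1)$. The last vertex supplies the required label. □

For $\ell=(p,j,a)$, write $\tau=t-(p-1)T$ and $\tau_j=\tau/r-2(j-1)$, and define

$$
B_\ell=(1-\tau/T)_+^2\;P(\tau_j)\;w_\ell\;P\big(8P(\tau_j-1)-5-\langle\theta_\ell,\xi_{j,a}\rangle\big).\tag{2.10}
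$$

This function vanishes outside window $p$. While $0<\tau_j<2$, it is a moving front that pushes $\xi_{j,a}$ in the direction $\theta_\ell$. Afterwards it decays slowly. Finally, let
$$b_p(t)=P(t-t_p+1)P(t_p+2-t),\qquad W=\sum_{j,a}(\|x_{j,a}\|-4r)_+^2.$$
The constraints are $C_1=F$ and

$$
\begin{aligned}
C_2&=-2+100P\Big(V+\sum_pb_p\,P(E_p/k-1)\Big),\\
C_3&=-2+100P\Big(\sqrt{\|u\|^2+W}\Big),\\
C_i&=h\Big(64\sum_{\ell:\,\pi(\ell)=i}B_\ell-1-\sqrt k\,u_i\Big),\qquad i\ge4.
\end{aligned}\tag{2.11}
$$

**Lemma 2.9.** For $\kappa_M$ and $H$ sufficiently large, $(F,C)$ satisfies the conditions preceding (2.6).

**Proof.** Clearly $C(0)\le0$ and $|F|\le2R$. All functions have locally Lipschitz gradients, so it suffices to bound their derivatives, denoted by primes, almost everywhere along a line with unit direction. Let $e_j$ be the norm of the part of that direction lying in the $x$-blocks of $j$ and of its predecessors. The degree bound gives $\sum_je_j^2=O(H)$.

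The terms of $G_a$ involve distinct blocks. By (2.4), $G_a'=O(\sqrt{G_a}\,e_j/r)$ and $G_a''=O(e_j^2/r^2)$. Each factor of $w_\ell$ is constant once its argument $G$ exceeds $0.6$. Hence $w_\ell'=O(e_j/r)$ and $w_\ell''=O(e_j^2/r^2)$.

Put $\lambda_j=1$ if $0\le\tau_j\le2$, and $\lambda_j=1/D$ otherwise. Then $B_\ell'=O((e_j+\lambda_j)/r)$ and $B_\ell''=O((e_j+\lambda_j)^2/r^2)$. Both derivatives vanish almost everywhere on the set where $B_\ell=0$. Lemma 2.8(i) therefore gives

$$
\sum_\ell|B_\ell'|=O\big(H\sqrt{DH}/r\big),\qquad\sum_\ell|B_\ell''|=O(H^2/r^2).\tag{2.12}
$$

The same bounds hold for $E_p'$ and $E_p''$. As $kr^2\ge\sqrt k$, the first two derivatives of $C_2$ are $O(1)$. So are those of $F$, and also those of $C_3$, since $\|u\|^2+W$ is the squared distance to a convex set. For $\|z\|_*\le1$, it follows that $\langle z,C\rangle''=O(H^2)$ and $\langle z,C\rangle'=O(H^2\sqrt k)$. It remains to note that $\sqrt k\le T\le1/\delta$. □

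**Lemma 2.10.** For $H$ sufficiently large, every point satisfying (2.6) recognizes $v_1,\dots,v_R$.

**Proof.** From $C_3\le1$ we obtain $\|u\|^2+W<1/64$, and so locally $C_3=-2+200(\|u\|^2+W)$.

We first show that the sum in $C_2$ is zero. If $b_p>0$, then $T/4\le\tau\le3T/4$, and all $\tau_j\ge2$. A nonzero term of $E_p$ has $w_\ell>1/2$, and either $\|\xi_{j,a}\|>5$ or $\langle\theta_\ell,\xi_{j,a}\rangle<2$. There are at most $W/r^2\le k/64$ terms of the first kind. Each term of the second kind has $64B_\ell\ge2$. If $n_i\ge1$ of these have $\pi(\ell)=i$, then $n_i\le(C_i)_+/h+\sqrt k|u_i|$, and therefore
$$n_i\le(2(C_i)_+/h)^q+4ku_i^2.$$
Summing gives $E_p\le k/64+k/100+k/16<k$. Thus $C_2$ has the value and gradient of $-2+100P(V)$. In particular $V<1/8$, and it suffices to prove that $t>S$.

Suppose instead that $t\le S$. Let $z'=(z_4,\dots,z_m)$ and $\Lambda=64h\sum_\ell z_{\pi(\ell)}B_\ell$. Stationarity in $y$, with (2.7), and stationarity in $u$ give

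$$
z_2(C_2+2)\le\delta,\qquad\|400z_3u-h\sqrt k\,z'\|\le\delta,\qquad h\sqrt k\,\|z'\|\le\delta+50z_3.\tag{2.13}
$$

We next bound $X\Lambda=\partial\Lambda/\partial t$. The first factor in (2.10) contributes at most $-\Lambda/T$. The other factors contribute only at the vertex $j$, if any, with $0<\tau_j<2$. Consider one of its at most $H+1$ labels with $w_\ell>0$. Since $B$ vanishes at all later vertices, the residual in $x_{j,a}$ has just two terms:

- one from $z_3C_3$, directed along $x_{j,a}$ and present only if $\|\xi_{j,a}\|>4$;
- one from $B_\ell$, directed along $-\theta_\ell$ and present only if $\langle\theta_\ell,\xi_{j,a}\rangle<3$.

If both are present, the cosine of the angle between them is at least $-3/4$. Each therefore has norm at most $2\delta$.

Since $8P'\le16$, the last factor in (2.10) contributes at most $32\delta$ to $X\Lambda$. The factor $P(\tau_j)$ contributes only if $\tau_j<1$ and $\langle\theta_\ell,\xi_{j,a}\rangle<-5$. In that case $400z_3r\le2\delta$, so (2.13) gives $h\sqrt k\,z_{\pi(\ell)}\le2\delta/r$. Its contribution is then at most
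$$128hz_{\pi(\ell)}/r\le256\delta/(\sqrt k\,r^2)\le256\delta,$$
because $q>2$. Altogether, $X\Lambda\le-\Lambda/T+288(H+1)\delta$. As $XC_2=XC_3=0$, stationarity along $X$ yields

$$
\nu+z_1+\Lambda\le295(H+1)T\delta\le1/(100M).\tag{2.14}
$$

By (2.12), $\Lambda$ has an $M$-Lipschitz gradient, so (2.4) gives $\|\nabla\Lambda\|\le0.15$. Stationarity in $x$ now implies $400z_3\sqrt W\le0.16$, whence $200z_3W\le0.01$. Also $h\sqrt k\langle z',u\rangle\ge400z_3\|u\|^2-\delta$, by (2.13). Substituting these estimates, (2.13), (2.14) and $C_1\le1$ into $\langle z,C\rangle\ge-1$, we find that
$$2z_2+2z_3+h\|z'\|_1\le1.1.$$
Hölder's inequality and (2.13) then give
$$\|z'\|_*\le\|z'\|_1^{1-2/q}\|z'\|^{2/q}\le51/(hk^{1/q})=0.255.$$
Thus $\|(\nu,z)\|_*\le0.01+0.55+0.255<1$, a contradiction. □

It remains to count evaluations.

**Lemma 2.11.** If $q>2$ and $m\ge4$, then $N_q(m,\epsilon)=\Omega(m\epsilon^{-\alpha(q)}|\log\epsilon|^{-9})$.

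**Proof.** A query *tests* $\ell=(p,j,a)$ if its clock lies in window $p$ and $w_\ell>0$. It *hits* $\ell$ if, in addition, it evaluates $C_{\pi(\ell)}$.

Lemma 2.5 applies to $\theta_\ell$ with hits as the exposing queries; the substitute oracle replaces $\varphi_\ell$ and $B_\ell$ by zero. It applies to $v_p$ with the exposing queries being those for which $t_p<t<t_p+1$ and $E_p<2k$. Indeed, for other queries in that interval, $C_2=98$ and $\nabla C_2=0$.

Consider a successful run outside the exceptional events, and fix $p$. By Lemma 2.10, some query exposes $v_p$. By Lemma 2.8(iii), it recognizes a label $\ell_L$ of height at least $L-1$, which must have been hit. By Lemma 2.8(ii), the first test of $\ell_L$ recognizes a label $\ell_{L-1}$ of height at least $L-2$ at a predecessor, and this label must have been hit earlier. Continuing, we obtain labels $\ell_1,\dots,\ell_L$ of window $p$ at increasing vertices. All of them are hit, and the first hit of each precedes the first test of the next.

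Let $m'=m-3$, and call a first hit *lucky* if its label had been tested at most $m'/2$ times before. Condition on all secrets and on the outcomes of all earlier tests. These determine the next query, and the index of a label not yet hit is uniform on the values not yet excluded. By Lemma 2.8(i), the query makes a lucky hit at a specified vertex with probability at most $2(H+1)/m'$.

Suppose that window $p$ receives at most $N_0$ queries, where $N_0\le m'L/4$. The intervals from first test to first hit of $\ell_1,\dots,\ell_L$ are disjoint, so at least $s=\lceil L/2\rceil$ of these hits are lucky. They occur at increasing times and increasing vertices. The probability that the first $N_0$ queries in the window contain such a sequence is at most
$$\binom{N_0}{s}\binom Ds\Big(\frac{2(H+1)}{m'}\Big)^s\le\Big(\frac{15N_0D(H+1)}{s^2m'}\Big)^s.$$
This is at most $2^{-s}$ if $N_0$ is a sufficiently small multiple of $m'D/H$. Since $R$ is polynomial in $D$, we have $R2^{-s}<1/8$ for large $H$. A method using at most $RN_0$ evaluations therefore succeeds with probability less than $1/4$.

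By (2.8), the tolerance $\epsilon_H=\delta^2/M$ is of order $H^{-8}D^{-(2q-1)/q}$. Given $\epsilon$, choose the largest $H$ with $\epsilon_H\ge\epsilon$. Every $\epsilon$-critical point is then $\epsilon_H$-critical, with $\epsilon_H=O(\epsilon)$ and $H=O(|\log\epsilon|)$. Hence
$$RN_0=\Omega\Big(\frac{mD}{H^3\epsilon}\Big)=\Omega\big(m\,\epsilon^{-1-q/(2q-1)}H^{-3-8q/(2q-1)}\big),$$
and $3+8q/(2q-1)<9$. □

### 2.6 The complexity result

We may now collect our bounds.

**Theorem 2.12.** Fix $q\in[1,\infty)$, and consider problems (2.1) satisfying **A1**–**A3**, with the test (2.2). For $q\ne2$, let $\beta(q)=5+q\max(q,2)/|q-2|$. There are positive constants $\kappa_1$, $\kappa_2$ and $\epsilon_0$, depending only on $q$, such that the following hold for $0<\epsilon\le\epsilon_0$.

(i) If $q<2$ and $m\ge\epsilon^{-\beta(q)}$, then
$$\kappa_1m\epsilon^{-3/2}\le N_q(m,\epsilon)\le\kappa_2m\epsilon^{-3/2}.$$

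(ii) If $q=2$ and $m\ge\kappa_2|\log\epsilon|$, then
$$\kappa_1m\epsilon^{-2}\le N_2(m,\epsilon)\le\kappa_2m\epsilon^{-2}.$$

(iii) If $q>2$ and $m\ge\epsilon^{-\beta(q)}$, then
$$\kappa_1\frac{m\,\epsilon^{-3/2-1/(4q-2)}}{|\log\epsilon|^9}\le N_q(m,\epsilon)\le\kappa_2\,m\,\epsilon^{-3/2-1/(4q-2)}.$$

The deterministic Algorithm 2.1 attains all three upper bounds. The lower bounds in (i) and (iii) hold for every $m\ge4$.

**Proof.** The upper bounds follow from Lemma 2.3, since $K\epsilon^{-5}=O(\epsilon^{-\beta(q)})$ for $q\ne2$. The one in (ii) recovers the bound of [7]. The lower bounds are Lemmas 2.6, 2.4 and 2.11, respectively. □

## 3 Conclusion

For many inequality constraints with a bounded Jacobian and a feasible start, we have determined how far the bound of [7] can be improved in every $\ell_q$ norm with $q$ finite. In the Euclidean norm it cannot be improved, even with randomization. In each of the others, the exponent falls to the value (1.1) and no further.

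We count only evaluations, and the threshold on $m$ is large, especially near $q=2$. The improvement also relies on the scaled test accepting degenerate multipliers, as Lemma 2.1 shows, so it need not extend to unscaled tests. Our results do not settle the complexity for moderate $m$ when $q\neq2$, or for infeasible starting points, and a logarithmic gap remains for $q>2$.
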